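# Learning coefficient of the three layered neural perceptron with unbounded inputs: exact values and a sharp moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning coefficient $\lambda$ and its order $\theta$ are known for the tanh network with one bounded input, $p$ hidden units and one output. We determine how far boundedness of the input can be weakened. Let the true network have $r<p$ units, with $p\ge3$ if $r=0$, and let the input distribution have infinite support. If $r\ge1$ and $p-r\le9$, the known values always hold. Otherwise the known $\lambda$ holds if and only if all absolute moments of order less than $4\lceil\sqrt{p-r}\,\rceil-2$ are finite. For power tails of every index we obtain $\lambda$ and $\theta$ explicitly. The coefficient can be irrational and the order can be fractional.

**Keywords** zeta function, stochastic complexity, heavy tails, layered neural networks.

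## 1 Introduction

Layered neural networks are not regular statistical models. Under an analyticity hypothesis, their stochastic complexity for $n$ samples is $\lambda\log n-(\theta-1)\log\log n+O(1)$. Here $-\lambda$ is the maximum pole of a zeta function and $\theta$ is its order [5, 7]. By resolution of singularities, $\lambda$ is rational and $\theta$ is a positive integer.

For the tanh network with one input and one output, Watanabe [6] gave an upper bound of $\lambda$. Aoyagi and Watanabe [2] found its value when the true function is zero, and Aoyagi [1] found $\lambda$ and $\theta$ for nonzero true networks. The paper [1] assumes that the input lies in $[-1,1]$. Its formula was extended to several outputs in [3]. The recent bounds for general activations and input dimensions [4, 8] still assume a bounded input.

Removing this assumption meets two obstacles.

(1) For an unbounded input, even a Gaussian one, $b\mapsto\tanh(b\,\cdot)$ is not an analytic $L^2$-valued function at $b=0$. So the usual reduction to a polynomial ideal is not available.

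(2) A unit with a small weight $b$ saturates on inputs larger than $1/b$. Different units therefore see different parts of the tail, and all their scales must be compared.

In this paper we replace blowing-up by estimates of Gram determinants. We obtain the exact values for power tails, and a necessary and sufficient condition for the values of [1, 2] to persist. As far as we know, neither was known before. The proofs do not use the theorems of [1, 2].

Three ideas come from earlier work. Divided differences appear in Lemma 1 of [1]. Shrinking all redundant weights together is the method of [6]. The piecewise linear functions of Section 4 correspond to the counting rule of [4].

## 2 Main Theorems and divided differences for the three layered neural network

Put $\phi_b(x)=\tanh(bx)$ and $f_w=\sum_{m=1}^pa_m\phi_{b_m}$. The model is $y=f_w(x)+\text{noise}$, with standard normal noise. Throughout, we assume the following.

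- The input $X$ has a distribution $q$ with infinite support. We write $\|\cdot\|$ for the norm of $L^2(q)$.
- The true function is $f^*=\sum_{j=1}^ra_j^*\phi_{b_j^*}$, with $a_j^*\ne0$ and distinct $b_j^*>0$. We have $s:=p-r\ge1$, and $p\ge3$ if $r=0$.
- The prior density $\psi$ is bounded and has compact support. It is bounded away from zero on $[-A,A]^{2p}$, where $A>0$ exceeds all $|a_j^*|$ and $b_j^*$.

The Kullback function is $K(w)=\frac12\|f_w-f^*\|^2$. Set
$$V(\varepsilon)=\int_{\|f_w-f^*\|\le\varepsilon}\psi\,dw,\qquad L=\log(1/\varepsilon).$$
When $K$ is analytic, $V(\varepsilon)\asymp\varepsilon^{2\lambda}L^{\theta-1}$ says exactly that $\int K^z\psi\,dw$ has maximum pole $-\lambda$ of order $\theta$.

The average stochastic complexity is
$$F(n)=-\mathbb E\log Z_n,\qquad Z_n=\int\prod_{i=1}^n\frac{p(Y_i|X_i,w)}{p(Y_i|X_i,w^*)}\,\psi(w)\,dw,$$
where $f_{w^*}=f^*$. It is the sum of the average Bayes generalization errors for sample sizes $0,\dots,n-1$. The constants in $\lesssim$ and $\asymp$ may depend on $p,q,f^*,\psi$ and on fixed auxiliary parameters.

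For $0<\alpha\le\infty$, let $I=\max\{i\in\mathbb Z_{\ge0}\mid i^2\le s,\ 4i-2<\alpha\}$, and define
$$\lambda_0=r+\frac I2+\frac{s-I^2}{\min(4I+2,\alpha)},\qquad
\theta_0=\begin{cases}2,& s=I^2,\\ 1-\frac12\min\left(1,\frac{s-I^2}{2I+1}\right),& s>I^2,\ \alpha=4I+2,\\ 1,&\text{otherwise.}\end{cases}$$
Let $s'=s+1$ if $r\ge1$, and $s'=p-1$ if $r=0$. Let $J=\max\{j\in\mathbb Z\mid j(j-1)\le2s'\}$, and define
$$\lambda_1=\max(r-1,0)+\frac{J^2+J+2s'}{4J},\qquad
\theta_1=\begin{cases}2,&J(J-1)=2s',\\1,&\text{otherwise.}\end{cases}$$
Finally put
$$\lambda(\alpha)=\min(\lambda_0,\lambda_1),\qquad
\theta(\alpha)=\begin{cases}\theta_0,&\lambda_0<\lambda_1,\\ \theta_1,&\lambda_0>\lambda_1,\\ \max(\theta_0,\theta_1),&\lambda_0=\lambda_1,\ r\ge1,\\ \theta_0+\theta_1,&\lambda_0=\lambda_1,\ r=0.\end{cases}$$
The pair $\lambda(\infty),\theta(\infty)$ is the known one for bounded inputs.

**Main Theorem 1** *Let $0<\alpha<\infty$, and assume $\Pr(|X|>x)\asymp x^{-\alpha}$ for $x\ge1$. Put $\lambda=\lambda(\alpha)$ and $\theta=\theta(\alpha)$.*

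(1) *We have $V(\varepsilon)\asymp\varepsilon^{2\lambda}L^{\theta-1}$, with one exception. If $\lambda_0<\lambda_1$, $\alpha=4I+2$ and $s=(I+1)^2$, then the right side is multiplied by $\log L$.*

(2) *We have $F(n)=\lambda\log n-(\theta-1)\log\log n+O(\log\log\log n)$.*

**Main Theorem 2** *Let $q$ be any distribution with infinite support.*

(1) *We have*
$$\varepsilon^{2\lambda_1}L^{\theta_1-1}\lesssim V(\varepsilon)\lesssim\varepsilon^{2\lambda(\infty)}L^{\theta(\infty)-1}.$$
*The two bounds coincide if $r\ge1$ and $s\le9$. All limit points of $F(n)/\log n$ lie in $[\lambda(\infty),\lambda_1]$, and for some $q$ with a density they fill this interval.*

*In (2) and (3), assume that $r=0$ or $s\ge10$, and put $k=\lceil\sqrt s\,\rceil$.*

(2) *$F(n)/\log n\to\lambda(\infty)$ if and only if $\mathbb E|X|^\nu<\infty$ for all $0<\nu<4k-2$.*

(3) *If $s$ is not a square, then $V(\varepsilon)\asymp\varepsilon^{2\lambda(\infty)}L^{\theta(\infty)-1}$ if and only if $\mathbb E|X|^{4k-2}<\infty$. If $s$ is a square, the same relation holds if and only if $\mathbb E|X|^\nu<\infty$ for some $\nu>4k-2$.*

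**Remark 1** Let $r=0$, and let $X$ have Student's distribution with $\alpha$ degrees of freedom. For $p=3$,
$$\lambda=\tfrac54\quad(\alpha\le\tfrac83),\qquad\lambda=\tfrac12+\tfrac2\alpha\quad(\tfrac83\le\alpha\le6),\qquad\lambda=\tfrac56\quad(\alpha\ge6).$$
At $\alpha=6$ we get $\theta=2/3$, so the singularity of the zeta function at $-\lambda$ is not a pole. For $p=4$, $\alpha=3$ we get $\theta=3$, while $\theta\le2$ for bounded inputs. The case $p=4$, $\alpha=6$ is exceptional. By (12) below, it shows that the error term in Main Theorem 1 (2) cannot be improved in general.

**Remark 2** Let $r\ge1$. For bounded inputs, $\lambda_0$ and $\lambda_1$ cross at $s=9$, which is the phase transition observed in [1]. For $\alpha\le10$ it disappears: $\lambda=\lambda_1$ for all $s$. For $10<\alpha<\infty$ there is a second transition: $\lambda_0<\lambda_1$ exactly in a finite range $9<s<s_\alpha$. For example, $s_{12}=27$. This is proved in Section 5.1.

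**Remark 3** For fixed $r$, the ratio $\lambda_1/\lambda(\infty)$ tends to $\sqrt2$ as $p\to\infty$. So $\sqrt2$ is asymptotically the largest factor that a tail can cost. Our theorems concern the cumulative error $F(n)$, and we claim no expansion of its individual increments.

Since tanh is odd, in estimating norms we may assume $X\ge0$ and $0\le b_m\le B$, with $B$ fixed. Put $\omega_l=\pi(l+\frac12)$, so that $\phi_b(x)/b=\sum_{l\ge0}2x/(b^2x^2+\omega_l^2)$. Up to sign, the divided differences of this function in the variable $b^2$ are
$$D_j(x)=D_j(x;b_1,\dots,b_j)=2x^{2j-1}\sum_{l\ge0}\prod_{i\le j}\frac1{b_i^2x^2+\omega_l^2}.$$
Newton's interpolation formula gives
$$\sum_{m\le k}a_m\phi_{b_m}=\sum_{j\le k}c_jD_j,\qquad c_j=\sum_{m\ge j}a_mb_m\prod_{i<j}(b_i^2-b_m^2).\tag{1}$$
Define
$$\sigma_j(\delta)=\|\min(1,\delta X)^{2j-1}\|.$$
It is nondecreasing in $\delta$ and nonincreasing in $j$. Since $\sum_l(y^2+\omega_l^2)^{-j}\asymp(1+y)^{1-2j}$ for $y\ge0$, we have
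$$\delta^{2j-1}\|D_j\|\gtrsim\sigma_j(\delta)\ \text{ if all }b_i\le\delta,\qquad
\delta^{2j-1}\|D_j\|\lesssim\sigma_j(\delta)\ \text{ if all }b_i\ge\delta/4.\tag{2}$$

**Lemma 1** *For each $k$ there is $N$ with the following property. If $E_1,\dots,E_N$ are disjoint compact intervals in $(0,\infty)$, then*
$$\sum_{l=1}^N\min_{E_l}\Big|\sum_{j\le k}c_jD_j\Big|^2\gtrsim|c|^2$$
*uniformly for $b\in[0,B]^k$. Consequently $\|\sum c_jD_j\|\gtrsim|c|$. Both statements also hold near any point $b^\circ$, when the indices are grouped by the values $b_m^\circ$ and the $D_j$ are formed separately in each group.*

**Proof** The $D_j$ form a basis of the span of $k$ functions $\partial_u^h(\phi_{\sqrt u}/\sqrt u)$, once these are known to be independent. Here $u$ runs over the distinct $b_m^2$, and $h$ is less than the multiplicity of $u$.

For $u=0$ such a function is a nonzero multiple of $x^{2h+1}$. For $u>0$ its poles nearest to the origin are $\pm i\pi/(2\sqrt u)$, of order $h+1$. Considering the largest $u$ first proves independence.

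After multiplication by powers of the $\cosh(b_mx)$, a nontrivial combination is a real exponential polynomial. Its degrees and number of terms are bounded in terms of $k$. By Rolle's theorem it has fewer than $N=N(k)$ positive zeros. Compactness gives the first inequality, and the grouped version follows by continuity at $b^\circ$. For the norm inequality, choose intervals $E_l$ of positive probability. Q.E.D.

## 3 Proof of Main Theorem 1: Part 1

We estimate Gram determinants in two settings at once. The second is needed for Main Theorem 2.

- **(P)** The tail is as in Main Theorem 1. Put $\mu_j=\min(2j-1,\alpha/2)$ and $\Gamma_k(\delta)=\prod_{j\le k}\sigma_j(\delta)\delta^{-\mu_j}$.
- **(A)** The distribution $q$ is arbitrary. Put $\alpha=\infty$, $\mu_j=2j-1$ and $\Gamma_k(\delta)=\sigma_k(\delta)\delta^{1-2k}$.

Set $\Gamma_0=1$. In both settings $\Gamma_k(\delta)\gtrsim1$ for $\delta\le B$. In (P), integration of the tail gives
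$$\sigma_j(\delta)\asymp\begin{cases}\delta^{\mu_j}\sqrt{\log(2B/\delta)},&\alpha=4j-2,\\ \delta^{\mu_j},&\text{otherwise.}\end{cases}\tag{3}$$

For $0<b_1<\dots<b_k\le B$, let $\Delta(b)$ be the square root of the Gram determinant of $\phi_{b_1},\dots,\phi_{b_k}$. Put
$$M(b)=\prod_jb_j^{\mu_j}\prod_{i<j}(1-b_i/b_j).$$

**Lemma 2** *If $b_k\le\delta\le B$, then $\Delta(b)\gtrsim\Gamma_k(\delta)M(b)$. In (P) we also have $\Delta(b)\lesssim M(b)(\log(2B/b_1))^{k/2}$.*

**Proof** We have $\Delta=\prod d_j$, where $d_j$ is the distance of $\phi_{b_j}$ from the span of its predecessors. By (1),
$$d_j\asymp b_j^{2j-1}\prod_{i<j}(1-b_i/b_j)\cdot\operatorname{dist}\big(D_j,\operatorname{span}(D_1,\dots,D_{j-1})\big).\tag{4}$$

*Lower bound in (A).* By Lemma 1, the eigenvalues of the Gram matrix of $D_1,\dots,D_k$ are bounded below. The largest is at least $\|D_k\|^2$, which is $\gtrsim\Gamma_k(\delta)^2$ by (2). Now multiply the relations (4).

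*Lower bound in (P).* Choose $\Lambda>1$ such that $\Pr(x<X\le\Lambda x)\gtrsim x^{-\alpha}$ for $x\ge1$. Put $E_l=[\Lambda^{2l},\Lambda^{2l+1}]$. Let $f=D_j+\sum_{i<j}c_iD_i$ and $1\le R\le B/b_j$. Since $D_i(Rx;b)=R^{2i-1}D_i(x;Rb)$, Lemma 1 gives
$$\int_{\bigcup_lRE_l}f^2\,dq\gtrsim R^{4j-2-\alpha}.$$
As $R$ runs over powers of 2, these sets have bounded overlap. Summing and using (3), we get $\|f\|\gtrsim\sigma_j(b_j)b_j^{1-2j}$. Also $\sigma_j(b_j)b_j^{-\mu_j}\gtrsim\sigma_j(\delta)\delta^{-\mu_j}$ by (3). Substitution in (4) gives the bound.

*Upper bound in (P).* Let $j'\le j$ be the least index with $\mu_{j'}=\mu_j$. Then $2j'-3<\alpha/2$. Let $h$ be the number of $i\le j$ with $b_i\ge b_j/2$. We bound $d_j$ by using only the last $h'=\max(h,j')$ of the points $b_1,\dots,b_j$. Let $D$ be the divided difference at these points. Each omitted factor $1-b_i/b_j$ is at least $1/2$, so
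$$d_j\lesssim b_j^{2h'-1}\|D\|\prod_{i<j}(1-b_i/b_j).$$

If $h\ge j'$, then $b_j^{2h'-1}\|D\|\lesssim\sigma_h(b_j)\le\sigma_{j'}(b_j)$ by (2). Otherwise $h'=j'\ge2$, and the series for $D$ gives
$$b_j^{2j'-1}D(x)\lesssim\min\{(b_jx)^{2j'-1},(b_jx)^{2j'-3}\}.$$
The part $x>1/b_j$ has norm $\lesssim b_j^{\alpha/2}$, because $2j'-3<\alpha/2$. So the bound $\sigma_{j'}(b_j)$ holds again. Apply (3) and multiply over $j$. Q.E.D.

## 4 Proof of Main Theorem 1: Part 2

This part treats the zero function. For any $s\ge1$, let $V_s(\varepsilon)$ be the Lebesgue measure of
$$\Big\{(a,b)\in[-B,B]^s\times(0,B]^s\ \Big|\ \Big\|\sum_{m\le s}a_m\phi_{b_m}\Big\|\le\varepsilon\Big\}.$$
Scaling $a$ shows that $V_s(C\varepsilon)\le C^sV_s(\varepsilon)$ for $C\ge1$.

For integers $k\ge0$ put
$$S(k)=\mu_1+\dots+\mu_k,\qquad T(k)=k(k-1)/2.$$
Extend $S$, $T$ and $\log\Gamma_k$ to real arguments by linear interpolation. Then $S$ and $T$ are convex. Define $t_0=t_0(s)$ and $t_1=t_1(s)\ge1$ by
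$$S(t_0)=s,\qquad T(t_1)=s-1,$$
and put $t_*=\min(t_0,t_1)$. We have $t_1\le s$, strictly if $s\ge3$. Solving the two equations gives
$$2\lambda_0=2r+t_0(s),\qquad2\lambda_1=\begin{cases}t_1(p),&r=0,\\2r-2+t_1(s+2),&r\ge1.\end{cases}\tag{5}$$

By symmetry we take $b_1<\dots<b_s$. For $\delta\in\{B,B/2,\dots\}$ and $\rho\in\{1,1/2,\dots\}$, let $v(\delta,\rho)$ be the contribution to $V_s(\varepsilon)$ of the cell
$$\delta/2<b_s\le\delta,\qquad\rho/2<1-b_1/b_s\le\rho.$$
When $s=1$, omit the second condition and put $\rho=1$.

### 4.1 Step 1

**Lemma 3** *The inequality*
$$v(\delta,\rho)\lesssim\varepsilon^t\,\delta^{s-S(t)}\rho^{s-1-T(t)}/\Gamma_t(\delta)\tag{6}$$
*holds for each $0\le t<t_*$. If $t_*<s$, it also holds for each $t$ near $t_*$.*

**Proof** Fix $b$ and a set of $k$ indices. Integrating first over the corresponding $a_m$ shows that the admissible $a$ have measure $\lesssim\varepsilon^k/\Delta$, where $\Delta$ is formed from these indices. Apply Lemma 2 and take the geometric mean over all sets of size $k$. Then take a weighted geometric mean of two consecutive values of $k$. The result is the bound
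$$\frac{\varepsilon^t}{\Gamma_t(\delta)}\prod_mb_m^{-w_m}\prod_{i<j}(1-b_i/b_j)^{-\beta},\qquad\beta=T(t)\Big/\binom s2.\tag{7}$$

For $t=k$, the exponent $w_m$ is $k/s$ times the mean of $\mu_j$, where $j$ is the rank of $m$ in a random $k$-set containing $m$. This rank increases stochastically with $m$. Hence, for all $t$,
$$t\mu_1/s=w_1\le\dots\le w_s,\qquad\sum w_m=S(t).$$
The case $s=1$ is now immediate, so let $s\ge2$.

Put $\kappa_h=\sum_{m\le h}(1-w_m)$, a concave sequence. Suppose $t\le t_*$ and $t<s$. Then $\kappa_1>0$, $\kappa_s\ge0$ and $\beta\le2/s$. Therefore
$$\kappa_1,\dots,\kappa_{s-1}>0,\qquad\beta<2/(s-1).\tag{8}$$
If $t_*<s$, these strict inequalities persist near $t_*$.

Use the coordinates $b_s$ and $y_h=1-(b_h/b_{h+1})^{\kappa_h}\in(0,1)$, for $h<s$. Then $\prod b_m^{-w_m}db$ is a constant multiple of $b_s^{s-S(t)-1}db_s\,dy$. Moreover $1-b_i/b_j\asymp\max_{i\le h<j}y_h$.

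Let $z_1\le\dots\le z_{s-1}$ be the $y_h$ in increasing order. At most $h(h+1)/2$ integer intervals are contained in a given set of $h$ indices. So at most that many of the maxima are among $z_1,\dots,z_h$, with equality for $h=s-1$. Summation by parts of the logarithms gives
$$\prod_{i<j}(1-b_i/b_j)\gtrsim z_1z_2^2\cdots z_{s-1}^{s-1}.$$
Integrate (7) over $z_1,\dots,z_{s-2}$ in this order. Each integral converges, since $h-\beta h(h+1)/2>0$ for $h\le s-2$ by (8). The remaining integrals, over $z_{s-1}\asymp\rho$ and $b_s\asymp\delta$, give (6). Q.E.D.

Summing (6) over the cells gives, in both settings,
$$V_s(\varepsilon)\lesssim\varepsilon^t\quad\text{for every }t<t_*.\tag{9}$$

### 4.2 Step 2

Put $e_j=\sigma_j(\delta)\rho^{j-1}$. This sequence is nonincreasing.

**Lemma 4** *For any $q$, $s\ge2$ and $\rho\le1/2$, we have $v(\delta,\rho)\gtrsim\delta^s\rho^{s-1}\prod_{j\le s}\min(1,\varepsilon/e_j)$.*

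**Proof** The cell has measure $\asymp\delta^s\rho^{s-1}$. For $b$ in the cell, (1) and (2) give $\|\sum a_m\phi_{b_m}\|\lesssim\sum e_j|\ell_j(a)|$, where the linear forms $\ell_j$ have bounded coefficients.

Divide the range of $\ell_j$ on $[-B/2,B/2]^s$ into $\lesssim\max(1,e_j/\varepsilon)$ intervals of length at most $c\varepsilon/e_j$, with $c$ small. One of the resulting pieces of the cube has measure $\gtrsim\prod\min(1,\varepsilon/e_j)$. Translate this piece so that it contains the origin. All its points are then admissible. Q.E.D.

For $0<t<s$ put $j_-=\lceil t\rceil$ and $j_+=\lfloor t\rfloor+1$. Call a cell *$t$-balanced* if $e_{j_+}\le C\varepsilon$ and $\varepsilon\le Ce_{j_-}$, for a fixed large $C$. On such a cell,
$$\prod_j\min(1,\varepsilon/e_j)\asymp\varepsilon^t\Big/\Big(e_1\cdots e_{\lfloor t\rfloor}\,e_{j_+}^{\,t-\lfloor t\rfloor}\Big).\tag{10}$$
Thus in (P) the bound (6) is attained, up to a constant, on balanced cells with $\rho\le1/2$.

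### 4.3 Step 3

Let $\chi=1$ if $t_1$ is an integer, and $\chi=0$ otherwise.

**Theorem 5** *In (P) the following hold.*

(i) *If $t_0<t_1$, then $V_s\asymp\varepsilon^{t_0}L^{\theta_0-1}$, with an extra factor $\log L$ when $\alpha=4I+2$ and $s=(I+1)^2$.*

(ii) *If $t_0>t_1$ and $s\ge3$, then $V_s\asymp\varepsilon^{t_1}L^\chi$.*

(iii) *If $t_0=t_1$ and $s\ge3$, then $V_s\asymp\varepsilon^{t_1}L^{\chi+\theta_0}$.*

*In (A), the upper bound of (i) holds for $s\ge2$, and the lower bound of (ii) holds for $s\ge3$.*

**Proof** Put $t=t_*$, which is less than $s$. Apply (6) at $t$ and at $t\pm\eta$, for a small $\eta>0$. In (P) this gives
$$v(\delta,\rho)\lesssim\frac{\varepsilon^t\delta^{s-S(t)}\rho^{s-1-T(t)}}{\Gamma_t(\delta)}\min\Big(1,\frac\varepsilon{e_{j_+}},\frac{e_{j_-}}\varepsilon\Big)^\eta.\tag{11}$$
When $t=t_0$, (3) gives $\Gamma_t\asymp1$ if $s=I^2$, and $\Gamma_t(\delta)\asymp(\log(2B/\delta))^{1-\theta_0}$ otherwise.

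(i) The exponent of $\rho$ is positive and $\eta$ is small. So the sum of the bounds (11) over $\rho$ is comparable to the bound at $\rho=1/2$. The balanced $\delta$ are those with $\sigma_{j_+}(\delta)\lesssim\varepsilon\lesssim\sigma_{j_-}(\delta)$. They satisfy $\log(1/\delta)\asymp L$, and the last factor of (11) decays geometrically away from them. We count them by (3).

- If $s=I^2$, then $t=I$ and $\mu_I<\mu_{I+1}$. The number is $\asymp L$.
- If $\alpha=4I+2$ and $s=(I+1)^2$, then $t=I+1$ and $\sigma_{j_-}/\sigma_{j_+}\asymp\sqrt L$. The number is $\asymp\log L$.
- In all other cases $\sigma_{j_-}\asymp\sigma_{j_+}$. The number is $\asymp1$.

Each contributes $\asymp\varepsilon^t/\Gamma_t(\delta)$, which proves (i).

(ii) Now the exponent of $\delta$ is positive, so the sum over $\delta$ is comparable to the bound at $\delta=B$. Here $t>2$. The balanced $\rho$ satisfy $\rho^{j_+-1}\lesssim\varepsilon\lesssim\rho^{j_--1}$. There are $\asymp L^\chi$ of them, each contributing $\asymp\varepsilon^t$. The other terms decay geometrically.

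(iii) Both exponents vanish, and $t>2$. We have $s\ne I^2$, because $T(I)<I^2-1$ for $I\ge2$. For fixed $\delta$, the sum of the last factor of (11) over $\rho$ is $\lesssim L^\chi$. It decays geometrically in $\delta$ once $\sigma_{j_-}(\delta)<\varepsilon$. Conversely, for a small fixed $c>0$, every $\delta\ge\varepsilon^c$ has $\asymp L^\chi$ balanced values of $\rho$. Hence
$$V_s\asymp\varepsilon^tL^\chi\sum_{1\le h\le L}h^{\theta_0-1}\asymp\varepsilon^tL^{\chi+\theta_0}.$$

In (A), we have $S(t)>1+T(t)$ for $t>1$, so $t_0<t_1$ when $s\ge2$. Discard $\Gamma_t$ from (6) and repeat the upper bound in (i), with $\delta^{2j-1}$ in place of $\sigma_j(\delta)$. The lower bound in (ii) uses only Lemma 4 and (10), with $\delta=B$ and $t=t_1$. So it holds for every $q$. Q.E.D.

By (5), this proves Main Theorem 1 (1) for $r=0$.

## 5 Proof of Main Theorem 1: Part 3

### 5.1 Step 1

We now include the true units. Put $t_2(s)=t_1(s+2)-2$, so that $2\lambda_1=2r+t_2(s)$ when $r\ge1$. The function $t_2$ is the inverse of $\tilde T(t)=T(t+2)-1$, which has slope $j+1$ on $(j-1,j)$. We have $t_2(s)<t_1(s)$ for $s\ge1$.

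**Lemma 6** *Let $r\ge1$ and $\lambda=\lambda(\alpha)$. In both settings there is $\eta>0$ such that*
$$\varepsilon^{2r}V_s(\varepsilon)+\varepsilon^{2\lambda_1}L^{\theta_1-1}\lesssim V(\varepsilon)\lesssim\varepsilon^{2r}V_s(\varepsilon)+\varepsilon^{2\lambda_1}L^{\theta_1-1}+\varepsilon^{2\lambda+\eta}.$$
*Here $B=A$ on the left, and $B$ is large on the right.*

**Proof** *Upper bound.* Regard $f_w-f^*$ as a network with $p+r$ units. By compactness it suffices to consider $b$ near a point $b^\circ$, with $a$ ranging over the whole cube. Group the units, including the true ones, by their values at $b^\circ$, and write $f_w-f^*=\sum_\tau f_\tau$.

For a group at a positive value, let $c_\tau$ be its coefficient vector in (1). Lemma 1 and (2) give
$$\|f_\tau\|\lesssim|c_\tau|\lesssim\|f_w-f^*\|.$$
By subtraction, the group at zero also has norm $\lesssim\|f_w-f^*\|$. So the volume is bounded by a product over the groups.

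A true unit alone in its group forces $\|f_w-f^*\|\gtrsim1$, so we exclude that case. Let $s_\tau$ be the number of model units in a group, less one if the group contains a true unit. Then $\sum s_\tau=s$. There are three kinds of groups.

(a) The group at zero contributes $\lesssim V_{s_\tau}(\varepsilon)$.

(b) Consider a positive group with no true unit. The condition $|c_\tau|\lesssim\varepsilon$ does not involve $q$, and it implies that $f_\tau$ has norm $\lesssim\varepsilon$ for the Cauchy distribution. For that distribution $t_0(h)=2h>t_1(h)$. By (9), the group contributes $\lesssim\varepsilon^t$ for every $t<t_1(s_\tau)$. For three or more units, the upper bound of Theorem 5 (ii) applies.

(c) Consider a group with a true unit. If $s_\tau=0$, then (1) directly gives the bound $\varepsilon^2$. Let $s_\tau\ge1$. In the coordinates $(a_mb_m,b_m^2)$, the vector $c_\tau$ is linear in the first set of coordinates and invariant under a common translation of the second set. Scale the first set by a factor in $[1,2]$, and translate the second by an amount in $[0,1]$. This frees the two parameters of the true unit, with Jacobian $\asymp1$. So the bound in (b) for $s_\tau+2$ units applies. The contribution is $\lesssim\varepsilon^{2+t_2(s_\tau)}$, multiplied by $L$ if $t_2(s_\tau)$ is an integer.

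The function $u=\min(t_0,t_2)$ is concave on $[0,\infty)$, and $2\lambda=2r+u(s)$. We have $u(x)=x/2$ on $[0,2]$, and $u(x)<x/2$ for $x>2$. By (a)–(c) and (9), the product is $\lesssim\varepsilon^t$ for every $t<2r+\sum u(s_\tau)$.

If $s\ge3$ and at least two $s_\tau$ are positive, concavity gives $\sum u(s_\tau)>u(s)$. If $s=2$ is split as $1+1$, the exponent exceeds $2\lambda$ unless both groups are of kind (c). In that case the product is $\lesssim\varepsilon^{2\lambda_1}$. There remains the case where one group has $s_\tau=s$. Then kinds (a), (c) and (b) give the first, second and third terms, respectively.

*Lower bound.* Put $r$ units within $c\varepsilon$ of the true ones, and let the other $s$ units have a sum of norm at most $\varepsilon/2$. This gives the first term.

For the second term, match $r-1$ true units in this way. Use the other $s+1$ units for the last true unit $(a^*,b^*)$. For a small dyadic $\rho$, take
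$$b_m^2=b^{*2}+\rho y_m,\qquad y_1\in[0,c],\qquad y_m\in[m,m+\tfrac12]\quad(2\le m\le s+1).$$
These sets of $b$ are disjoint for different $\rho$, and have measure $\asymp\rho^{s+1}$.

Define $a^0$ by letting $a_m^0b_m/(a^*b^*)$ be the Lagrange coefficients at $b^{*2}$ for the nodes $b_m^2$. For small $c$, the vector $a^0$ is close to $(a^*,0,\dots,0)$. The interpolation remainder and (2) give $\|\sum a_m^0\phi_{b_m}-a^*\phi_{b^*}\|\lesssim\rho^{s+1}$.

Apply the argument of Lemma 4 to $a-a^0$ in a small cube. When $\rho^{s+1}\lesssim\varepsilon$, we obtain error $\lesssim\varepsilon$ on a set of measure
$$\gtrsim\rho^{s+1}\prod_{j\le s+2}\min(1,\varepsilon/\rho^{j-1}).$$
This is the expression of Lemma 4 for $s+2$ units and $\delta\asymp1$. The $t_1(s+2)$-balanced $\rho$ satisfy $\rho^{s+1}\lesssim\varepsilon$, because $j_+\le s+2$. Summing over them gives $\varepsilon^{t_1(s+2)}L^{\theta_1-1}$. Multiply by $\varepsilon^{2r-2}$ and use (5). Q.E.D.

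If $\lambda_0\le\lambda_1$, then $t_0\le t_2<t_1$, and Theorem 5 (i) evaluates $V_s$. If $\lambda_0>\lambda_1$, then (9) shows that $\varepsilon^{2r}V_s$ is negligible. This proves Main Theorem 1 (1) for $r\ge1$.

We can also prove Remark 2. We have $\lambda_0<\lambda_1$ exactly when $S>\tilde T$ at $t_2(s)$. The slope of $S-\tilde T$ on $(j-1,j)$ is $\min(j-2,\alpha/2-j-1)$. For $\alpha\le10$ these slopes are at most $-1,0,1,0,0,\dots$, so $S\le\tilde T$. For $10<\alpha<\infty$ they begin with $-1,0,1$, are positive at $j=4$, and then change sign once. Hence $S>\tilde T$ exactly on a bounded interval $(3,t_\alpha)$. Now $\tilde T(3)=9$, and we put $s_\alpha=\tilde T(t_\alpha)$. For $\alpha=12$, we get $t_\alpha=6$ and $s_\alpha=27$.

### 5.2 Step 2

To pass from $V$ to $F$ we need a covering bound. Fix a small $c>0$. Let $N(\varepsilon)$ be the least number of sets of diameter at most $c\varepsilon$ that cover $\{f_w\mid w\in\operatorname{supp}\psi,\ \|f_w-f^*\|\le2\varepsilon\}$.

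**Lemma 7** *For $\varepsilon\ge n^{-1/2}$ and large $n$, we have $N(\varepsilon)\le n^C$ in (A), and $N(\varepsilon)\le(\log n)^C$ in (P).*

**Proof** Since $\phi_b(X)\in[0,1]$ increases with $b$, we have $\|\phi_b-\phi_{b'}\|^2\le|\mathbb E\phi_b(X)-\mathbb E\phi_{b'}(X)|$. So the family $\{\phi_b\}$ has covering number $O(\varepsilon^{-2})$ at scale $\varepsilon\le1$. This proves the first bound.

In (P), we may change $f_w-f^*$ by at most $1/n$ in norm so that its $p+r$ input weights are in general position in $[n^{-C},B]$. In this range, Lemma 2 says that $\Delta$ and $M$ agree up to a power of $\log n$.

Let $H$ be a set of fewer than $p+r$ weights, and let $b<b'$ be two further weights. The spans belonging to $H\cup\{b\}$ and $H\cup\{b'\}$ make an angle whose sine is
$$\frac{\Delta(H,b,b')\,\Delta(H)}{\Delta(H,b)\,\Delta(H,b')}\le(\log n)^C(1-b/b').$$
To verify the inequality, replace $\Delta$ by $M$. The pair factors cancel except for $1-b/b'$. The remaining quotient is at most 1, by convexity of $S$ and the identity
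$$\prod_j(b_j/B)^{\mu_j}=\exp\Big(-\int_0^\infty S\big(\#\{j\mid b_j<Be^{-y}\}\big)\,dy\Big).$$

Divide the range of $(\log b_m)_m$ into cubes of side $(\log n)^{-C'}$, with $C'$ large. Moving one weight at a time shows that the spans belonging to one cube are within angle $o(1)$ of each other. So every $f_w-f^*$ in question lies within $o(\varepsilon)$ of one of $(\log n)^{O(1)}$ subspaces of dimension $p+r$. In each subspace, the ball of radius $3\varepsilon$ needs only $O(1)$ sets. Q.E.D.

### 5.3 Step 3

Restrict $Z_n$ to $\|f_w-f^*\|\le n^{-1/2}$ and apply Jensen's inequality. This gives
$$F(n)\le-\log V(n^{-1/2})+\tfrac12.\tag{12}$$

For the lower bound we use $F(n)\ge-2\log\mathbb E\sqrt{Z_n}$ and the square root argument of Walker [9]. The $f_w$ are uniformly bounded, so the Hellinger distance between two models is comparable to $\|f_w-f_{w'}\|$.

Let $U$ be a set of parameters in the shell $\varepsilon<\|f_w-f^*\|\le2\varepsilon$ whose functions have diameter at most $c\varepsilon$. Let $Z_n(U)$ be its part of $Z_n$. Hellinger balls are convex, so every mixture over $U$ has distance $\gtrsim\varepsilon$ from the true distribution. The ratio $Z_{m+1}(U)/Z_m(U)$ is the likelihood ratio of such a mixture. Successive conditioning therefore gives
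$$\mathbb E\sqrt{Z_n(U)}\le\sqrt{\psi(U)}\,e^{-c'n\varepsilon^2}.$$
Summing over a partition of each shell, we obtain for any $\varepsilon_0>0$
$$\mathbb E\sqrt{Z_n}\le\sqrt{V(\varepsilon_0)}+\sum_{\varepsilon=2^l\varepsilon_0,\ l\ge0}\sqrt{N(\varepsilon)V(2\varepsilon)}\;e^{-c'n\varepsilon^2}.\tag{13}$$

In (P), take $\varepsilon_0=C\sqrt{(\log\log n)/n}$ with $C$ large. Part (1) gives $V(2^{l+1}\varepsilon_0)\lesssim2^{O(l)}V(\varepsilon_0)$. By Lemma 7, the sum in (13) is then $\lesssim\sqrt{V(\varepsilon_0)}$. Hence $F(n)\ge-\log V(\varepsilon_0)-O(1)$. Together with (12) and part (1), this proves part (2).

**The end of the proof of Main Theorem 1**

## 6 Proof of Main Theorem 2

We work in setting (A).

### 6.1 Proof of (1)

The bounds for $V$ follow from Theorem 5, Lemma 6 and (9). Comparing $S$ with $\tilde T$ shows that $t_2<t_0$ for $s<9$, and $t_0<t_2$ for $s>9$. At $s=9$ they are equal, and $\theta_0=\theta_1=2$ when $r\ge1$. So the two bounds coincide if $r\ge1$ and $s\le9$.

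In (13), take $\varepsilon_0=C\sqrt{(\log n)/n}$ with $C$ large. By Lemma 7 and the lower bound for $V$, the sum is again $\lesssim\sqrt{V(\varepsilon_0)}$. With (12) and the monotonicity of $V$, this shows that
$$\frac{F(n)}{\log n}\quad\text{and}\quad\frac{\log V(\varepsilon)}{2\log\varepsilon}\quad\text{have the same lower and upper limits.}\tag{14}$$
So the limit points lie in the stated interval.

For the example, note that for fixed $n$ the number $F(n)$ is the integral of a bounded function against $q^{\otimes n}$. It is therefore continuous in $q$ for total variation. For compactly supported densities, $F(n)/\log n\to\lambda(\infty)$, by the above and Section 6.2. For densities with tail index 1, the limit is $\lambda_1$, by Main Theorem 1. Each class is $L^1$-dense among densities.

Choose $q_1,q_2,\dots$ alternately from the two classes. After $q_h$, choose $n_h>n_{h-1}$ at which the ratio is within $1/h$ of its limit. Require all later densities to be within $2^{-h}$ of $q_h$, and close enough that the ratio at $n_h$ changes by at most $1/h$. The limiting density has both endpoints as limit points. Since $F(n+1)-F(n)$ is bounded, it also has every point between them.

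### 6.2 Sufficiency in (2) and (3)

Put $t=t_0(s)$, so that $2\lambda(\infty)=2r+t$ and $\lceil t\rceil=k\ge2$. Under the hypothesis of (2) and (3) we have $\lambda_0<\lambda_1$. By Lemma 6 and (14), it suffices to study $V_s$.

Suppose $\mathbb EX^\nu<\infty$ with $\nu>2$. Then $\sigma_j(\delta)\lesssim\delta^{\min(2j-1,\nu/2)}$. Let $t^{(\nu)}<s$ be the value of $t_0$ for $\alpha=\nu$. Use these powers in place of $\sigma_j$ in Lemma 4 and (10), with $\rho=1/2$. This gives $V_s\gtrsim\varepsilon^{t^{(\nu)}}$.

We have $t^{(\nu)}\to t$ as $\nu\uparrow4k-2$, and $t^{(\nu)}=t$ for $\nu\ge4k-2$. If $s=k^2$ and $\nu>4k-2$, there are $\asymp L$ balanced values of $\delta$, so $V_s\gtrsim\varepsilon^tL$. These are the required lower bounds.

### 6.3 Necessity in (2) and (3)

The function $\Gamma_k(\delta)=\|\min(X,1/\delta)^{2k-1}\|$ is nonincreasing in $\delta$. Apply (6) at $t$ and $t\pm\eta$, and sum over $\rho$. For small $\eta$, the factor $\Gamma_k$ has weight at least $\eta$ in each of the three interpolations. Hence
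$$V_s(\varepsilon)\lesssim\varepsilon^t\sum_\delta\Gamma_k(\delta)^{-\eta}\min\Big(1,\frac\varepsilon{\delta^{2j_+-1}},\frac{\delta^{2k-1}}\varepsilon\Big)^\eta,\qquad j_+\le k+1.\tag{15}$$
Without the factor $\Gamma_k^{-\eta}$, the sum is $O(L)$. It is $O(1)$ if $s$ is not a square.

*Case 1: a moment of order less than $4k-2$ is infinite.* We have $\Pr(X>1/\delta)\le\delta^{4k-2}\Gamma_k(\delta)^2$. So there are $\kappa>0$ and arbitrarily small $\delta_0$ with $\Gamma_k(\delta_0)\ge\delta_0^{-\kappa}$. Take $\varepsilon=\delta_0^{2k+2}$. In (15), the terms with $\delta\le\delta_0$ sum to $O(L\delta_0^{\kappa\eta})$, and the others to $O(L\delta_0^\eta)$. Thus $V_s\le\varepsilon^{t+c}$ along a sequence, for some $c>0$. By (14), this proves (2).

*Case 2: $s$ is not a square and $\mathbb EX^{4k-2}=\infty$.* Then $\Gamma_k(\delta)\to\infty$ as $\delta\to0$. For fixed $\delta_0$, the terms of (15) with $\delta>\delta_0$ tend to zero with $\varepsilon$. The others sum to $O(\Gamma_k(\delta_0)^{-\eta})$. Hence $V_s=o(\varepsilon^t)$.

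*Case 3: $s=k^2$ and all moments of order greater than $4k-2$ are infinite.* Here $t=k$. Keeping the factor $\Gamma_{k+1}^\eta$ in (6) at $k+\eta$ gives
$$V_s(\varepsilon)\lesssim\varepsilon^k\sum_\delta\min\Big(1,\frac\varepsilon{\sigma_{k+1}(\delta)},\frac{\delta^{2k-1}}\varepsilon\Big)^\eta.$$
For each $\kappa>0$ there are arbitrarily small $\delta_0$ with
$$\sigma_{k+1}(\delta_0)\ge\Pr(X>1/\delta_0)^{1/2}\ge\delta_0^{2k-1+\kappa}.$$
Take $\varepsilon=\delta_0^{2k-1+2\kappa}$. The terms with $\delta\ge\delta_0$ sum to $O(L\delta_0^{\kappa\eta})$. There are $O(1+\kappa L)$ terms with $\varepsilon^{1/(2k-1)}\le\delta<\delta_0$, and the remaining terms sum to $O(1)$. Since $\kappa$ is arbitrary, $\liminf V_s/(\varepsilon^kL)=0$. Cases 2 and 3 prove (3).

**The end of the proof of Main Theorem 2**
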